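# Inexact regularized Newton method under a local error bound: superlinear convergence without continuity of the Hessian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study an inexact regularized Newton method whose center of regularization is computed from the stored earlier steps. The gradient is assumed to be locally Lipschitz, to provide a local error bound, and to be differentiable at the solutions, which may be non-isolated. We prove local Q-superlinear convergence with no convexity, no continuity of the Hessian, and no accuracy requirement on the Hessian approximations or the linear solves. The method can be run without second derivatives, and it then eventually uses one evaluation of the objective and its gradient per iteration. Differentiability at the solutions can be relaxed to the existence of a directional derivative whose level sets are parallel affine subspaces. When the second order model is positive outside the origin, this level set condition is also necessary for deterministic methods with one evaluation per iteration and a uniform convergence radius. For Lipschitz Hessians, we obtain quadratic convergence with accurate matrices and solves, and the classical secant R-order with accurate solves and gradients only.

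**Keywords:** *Unconstrained optimization, inexact Newton method, regularization, local error bound, non-isolated solutions.*

## 1. INTRODUCTION

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. Fix a local minimizer $x^*$, and let $\mathcal S$ be the set of local minimizers with the value $f^*=f(x^*)$. The classical theory of exact and inexact Newton methods requires a continuous Hessian that is positive definite at $x^*$ [1, 2]. Regularized methods [3–5] replace positive definiteness by a local error bound, which allows non-isolated solutions.

Nguyen and Nguyen [6] analyzed an outer-inner scheme of this type. Its trial iterate $x_k^+$ satisfies

$$\|(H_k+\theta_kI)(x_k^+-x_k)+\nabla f(x_k)\|\le\eta_k\|\nabla f(x_k)\|. \tag{2}$$

Here $H_k$ is the Hessian shifted to be positive semidefinite, $\theta_k$ is locally proportional to $\|\nabla f(x_k)\|^\sigma$ with $\sigma\in(0,1)$, and $\eta_k=O(\theta_k)$. Their Theorem 4 assumes a locally Lipschitz Hessian and a local error bound. It states that near $x^*$ the trial iterates are accepted and converge Q-superlinearly to a solution.

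Under the same two assumptions, cubic regularization converges quadratically [7, 8] and truncated conjugate gradient trust-region methods converge superlinearly [9]. Related results for MINRES are given in [10].

Two recent works are closest to ours. Lee and Wright [11] allow a merely uniformly continuous Hessian, provided the regularization and the tolerance decay slowly enough and the matrices are accurate relative to the regularization. They also show that their scheme can lose superlinear convergence on a convex quadratic even when the matrices converge to the Hessian. Alphonse, Dvurechensky and Sirotenko [12] use adaptive regularization under a Polyak–Łojasiewicz inequality. They obtain superlinear convergence for locally convex $C^2$ functions, and for semismooth gradients under local strong convexity and conditions of Dennis–Moré type. Both works rely on second order information.

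For secant updates, superlinear convergence is usually derived from nonsingularity and a modulus of continuity for the derivative, such as a Hölder modulus [13] or a square-Dini modulus [14]. Extensions to nonsmooth equations appear in [15] and, for scalar or structured semismooth equations, in [16].

We move the center of the regularization in (2) from $x_k$ to a point predicted from earlier iterations. For a locally Lipschitz gradient providing a local error bound, Theorem 8 gives three local results.

1. If $\nabla f$ is differentiable at the solutions, the inner iterations eventually stop and the convergence is Q-superlinear. This holds for **arbitrary** symmetric matrices $H_k$ and tolerances $\eta_k$, including $H_k=0$. It remains true under the weaker Assumption 1, which does not require a Hessian even at the solutions.
2. If the Hessian is $\nu$-Hölder and the matrices and solves are correspondingly accurate, no inner iteration occurs and the Q-order is $1+\nu$. Thus the same algorithm retains the conclusion of [6], with the quadratic order of [7, 8] when $\nu=1$.
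3. With the same smoothness and tolerances, least-squares secant matrices give R-order at least the root $\rho>1$ of $\rho^{n+1}=\rho^n+\nu$.

The first result is the main contribution. For $\nu=1$, the order in the third is that of the secant method at a regular zero with steps in general position [17]. At regular zeros, it was obtained without an independence assumption in [18] for a two-sided rank-one update. We need neither regularity nor independence.

Reusing earlier solutions for nearby right-hand sides is familiar from linear algebra [19], and online learning of curvature was used for strongly convex problems in [20]. The difficulty here is that a reused step can drift along $\mathcal S$, where the gradient does not detect it. We confine the normalized steps to a ball whose radius is computed from function values, and we show that this constraint does not obstruct progress (Lemma 4).

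Section 2 describes the algorithm and Section 3 analyzes it. Section 4 shows that the theorem of [6] fails for $C^2$ functions and explains in what sense Assumption 1 is necessary. Section 5 concludes.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $H^\dagger$ for the pseudoinverse. The open ball is $B(x,r)$, and $\mathrm d(x)$ is the distance from $x$ to $\mathcal S$. Along the iterations we set

$$g_k=\nabla f(x_k),\qquad u_k=\frac{g_k}{\|g_k\|},\qquad v_k=\frac{x_{k+1}-x_k}{\|g_k\|},\qquad q_k=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

---

**Algorithm 1** ($k$th iteration)

**Input:** $x_0$ with $g_0\ne0$. Set $N_0=1$, $\alpha_0=1$, $t_0=1/2$, $c_0=0$ and $M_0=1+\big|\ln\|g_0\|\big|$.

**1.** If $g_k=0$, stop.

**2.** If $k\ge1$, let $j=\pi(k)$ be the largest index attaining

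$$N_k=\max_{0\le j<k}\ \min\Big\{N_j+1,\ \frac{2}{\|u_k-u_j\|}\Big\}, \tag{3}$$

where $2/0=\infty$. Set $\alpha_k=N_k^{-1/4}$, $t_k=\alpha_k^2/2$, $a_k=\alpha_kq_j$ and

$$c_k=(1-a_k-t_k)v_j-a_kM_ku_{j+1}. \tag{4}$$

**3.** Set $z_k=x_k+\|g_k\|c_k$ and $\Delta_k=t_kM_k\|g_k\|$. Choose a symmetric matrix $H_k$ and $\eta_k\ge0$. Find $x_k^+$ and $\theta_k\ge0$ such that

$$\|g_k+H_k(x_k^+-x_k)+\theta_k(x_k^+-z_k)\|\le\eta_k\|g_k\|, \tag{5}$$

$$\|x_k^+-z_k\|\le\Delta_k,\qquad\text{and}\qquad\|x_k^+-z_k\|\ge\Delta_k/2\ \text{ if }\theta_k>0. \tag{6}$$

**4.** If $\|\nabla f(x_k^+)\|\le\|g_k\|/2$, set $x_{k+1}=x_k^+$. Otherwise run inner iterations from $x_k$ until a point $x_{k+1}$ with $\|g_{k+1}\|\le t_k\|g_k\|$ is reached.

**5.** Set

$$M_{k+1}=\max\Big\{M_k,\ \|v_k\|,\ 16\,\frac{f(x_k)-f(x_{k+1})}{\|g_k\|^2}\Big\}. \tag{7}$$

---

Step 2 selects an earlier iteration with a similar gradient direction. Its step $v_j$ is corrected using the gradient observed after that step. Apart from the shrinkage by $t_k$, formula (4) is a conditional gradient step [21] on the ball of radius $M_k$.

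Condition (5) reduces to (2) when $z_k=x_k$. Step 3 is always feasible. Indeed, minimize $g_k^\top(x-x_k)+\frac12(x-x_k)^\top H_k(x-x_k)$ over $\|x-z_k\|\le\Delta_k$, and let $\theta_k$ be the multiplier. For $H_k=0$ this gives $x_k^+=z_k-\Delta_ku_k$.

The inner iterations are gradient steps $y_{i+1}=y_i-s_i\nabla f(y_i)$ with $y_0=x_k$. The step size $s_i$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$f(y_{i+1})\le f(y_i)-\tfrac12s_i\|\nabla f(y_i)\|^2.$$

When they are not triggered, iteration $k$ evaluates $f$ and $\nabla f$ at $x_k^+$ only, apart from any work spent on $H_k$.

One choice of $H_k$ needs no further evaluations. Given $\nu\in(0,1]$, put $\lambda_i=(i+1)\|g_i\|^\nu$, and let $H_k$ minimize

$$Q_k(B)=\|B\|_F^2+\sum_{i<k}\lambda_i^{-2}\Big\|Bv_i-\frac{g_{i+1}-g_i}{\|g_i\|}\Big\|^2 \tag{8}$$

over the symmetric matrices $B$.

## 3. ASYMPTOTIC ANALYSIS OF THE ALGORITHM

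**Assumption 1.** The gradient is Lipschitz continuous near $x^*$. At every $\hat x\in\mathcal S$ near $x^*$, the directional derivative

$$G(h)=\lim_{s\downarrow0}\frac{\nabla f(\hat x+sh)}{s}$$

exists for all $h$, and there is a subspace $T$, depending on $\hat x$, such that

$$G(h)=G(h')\iff h-h'\in T. \tag{9}$$

**Assumption 2.** There is $\tau>0$ such that $\mathrm d(x)\le\tau\|\nabla f(x)\|$ near $x^*$.

If $\nabla f$ is differentiable at $\hat x$, then (9) holds with $T=\ker\nabla^2f(\hat x)$. In particular, every $C^2$ function satisfies Assumption 1. Both assumptions also hold for

$$f(x)=(\|x\|^2-1)^2+\max\{\|x\|^2-1,0\}^2,$$

with $T=\hat x^\perp$. This function is nonconvex and has a Hessian at none of its minimizers.

Choose $r,\ell>0$ such that $f\ge f^*$ and $\nabla f$ is $\ell$-Lipschitz on $B(x^*,2r)$, and such that both assumptions apply on $B(x^*,r)$. With $\kappa=\ell\tau^2/2$, we have

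$$0\le f(x)-f^*\le\tfrac\ell2\,\mathrm d(x)^2\le\kappa\|\nabla f(x)\|^2\qquad\text{on }B(x^*,r). \tag{10}$$

We first show that the iterates converge. The inner iterations are handled by the Łojasiewicz length argument, as in [22].

**Lemma 1.** *There is $R>0$, depending only on $r,\ell,\tau$, such that Algorithm 1 is well defined for $x_0\in B(x^*,R)$, and*

$$q_k\le\tfrac12,\qquad\|x_k^+-x_k\|\le M_k\|g_k\|,\qquad M_k\le\bar M:=\max\{M_0,16\kappa\}.$$

*If the algorithm stops, it does so in $\mathcal S$. Otherwise $\{x_k\}$ converges to some $\hat x\in\mathcal S\cap B(x^*,r)$ and, with $M=\lim M_k$,*

$$\ell^{-1}\|g_k\|\le\|x_k-\hat x\|\le2M\|g_k\|. \tag{11}$$

*Proof.* Since $\|g_0\|\le\ell R$ and $s|\ln s|\to0$ as $s\downarrow0$, we can choose $R\le r/2$ so that

$$\big(2\bar M+(1+4\kappa)(1+\ell)\big)\|g_0\|<r/2. \tag{12}$$

Suppose that the iterations before $k$ are well defined and that $M_k\le\bar M$. Step 4 gives $q_i\le1/2$ for $i<k$, and (7) gives $\|x_k-x_0\|\le\bar M\sum_{i<k}\|g_i\|$.

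For $k\ge1$ we have $N_k\ge1$, so $a_k,t_k\le1/2$. Since $\|v_j\|\le M_k$, formula (4) gives $\|c_k\|\le(1-t_k)M_k$. This also holds for $k=0$. By (6), $\|x_k^+-x_k\|\le M_k\|g_k\|$, and hence $x_k^+\in B(x^*,r)$.

For the inner iterations, put $F_i=f(y_i)-f^*$. As long as they stay in $B(x^*,r)$, the line search and (10) give

$$F_i-F_{i+1}\ge\tfrac12\sqrt{F_i/\kappa}\,\|y_{i+1}-y_i\|.$$

Therefore $\|y_{i+1}-y_i\|\le4\sqrt\kappa(\sqrt{F_i}-\sqrt{F_{i+1}})$, and summation yields $\|y_i-x_k\|\le4\kappa\|g_k\|$. The points tested in the next line search are within $\|\nabla f(y_i)\|\le(1+4\kappa\ell)\|g_k\|$ of $y_i$. By (12), they also lie in $B(x^*,r)$.

It follows that $s_i\ge\min\{1,1/(2\ell)\}$. The squared gradient norms are thus summable, and the inner iterations terminate. Now (7) and (10) give $M_{k+1}\le\bar M$, which completes the induction.

Summing $\|x_{i+1}-x_i\|\le M\|g_i\|$ proves convergence and the upper bound in (11). The lower bound is Lipschitz continuity. Finally, (10) shows that every stationary point in $B(x^*,r)$ belongs to $\mathcal S$. □

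From now on the sequence is infinite, and $G,T$ are those of its limit $\hat x$. Let $P$ be the orthogonal projector onto $W=T^\perp$.

The maps $h\mapsto\nabla f(\hat x+sh)/s$ are $\ell$-Lipschitz on any given ball when $s$ is small, so they converge to $G$ uniformly on bounded sets. By integration, $(f(\hat x+sh)-f^*)/s^2$ converges in the same way to a function $\varphi\ge0$ with $\nabla\varphi=G$. This function is positively homogeneous of degree two, and $G$ is $\ell$-Lipschitz. We write

$$|h|_G=\sqrt{2\varphi(h)}=\sqrt{h^\top G(h)}.$$

The next lemma shows that $|\cdot|_G$ can replace the seminorm defined by a Hessian.

**Lemma 2.** *We have $G=G\circ P=P\circ G$, and $G$ is a homeomorphism of $W$ onto itself. There is $\mu>0$ such that, for all $h,h'$,*

$$G(h)^\top h'\le|h|_G|h'|_G,\qquad|h+h'|_G\le|h|_G+\sqrt\ell\,\|h'\|, \tag{13}$$

$$\sqrt\mu\,|h|_G\le\|G(h)\|\le\sqrt\ell\,|h|_G. \tag{14}$$

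*Proof.* For $t\in T$, the function $\varphi(\cdot+t)-\varphi$ has zero gradient by (9). Its value is $\varphi(t)=\frac12t^\top G(t)=0$. Hence $\varphi=\varphi\circ P$, which gives the first identities.

A zero of $\varphi$ is a minimizer, so it belongs to $T$. By homogeneity and compactness, there is $\mu>0$ with

$$\mu\|Ph\|^2\le|h|_G^2\le\ell\|h\|^2.$$

For $u\in W$, the function $h\mapsto\varphi(h)-u^\top h$ therefore attains its minimum on $W$. By (9), it has only one stationary point there. Thus $G$ is a bijection of $W$. Its inverse is continuous because $\|G(h)\|\ge\mu\|h\|$ on $W$.

Taking $u=G(h)$ shows that $\varphi$ lies above its tangent plane at $h$. In particular, $s^2\varphi(h')\ge sG(h)^\top h'-\varphi(h)$ for all $s>0$. Optimizing over $s$ proves the first inequality in (13). Applying it to $G(h+h')^\top(h+h')$ shows that $|\cdot|_G$ is subadditive, which gives the second.

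Finally, (14) follows from $|h|_G^2\le\|G(h)\|\,\|Ph\|$ and $\|G(h)\|^2\le|h|_G\,|G(h)|_G$. □

We now record what is needed about the rule (3).

**Lemma 3.** *We have $N_k\le k+1$, $\pi(k)\ge N_k-2$ and $N_k\to\infty$. Moreover, let $\beta,\delta>0$, and suppose that a nonnegative sequence satisfies*

$$X_k\le\max\{(1-\beta\alpha_k)X_{\pi(k)}+\beta\alpha_k\delta,\ \delta\}$$

*for all large $k$. Then $\limsup X_k\le\delta$.*

*Proof.* The first two bounds follow from $N_k\le N_{\pi(k)}+1$.

Suppose that $N=\liminf N_k$ is finite. Take a subsequence along which $N_k\to N$ and $u_k$ converges. For sufficiently late members $j<k$, formula (3) gives $N_k\ge N_j+1$, a contradiction.

Choose $K$ such that, for $k>K$, the hypothesis holds, $N_k>1$ and $1/N_k\le\beta\alpha_k\le1$. Put $A=\max_{k\le K}N_kX_k$. Then $X_k\le\delta+A/N_k$ for all $k$ by induction, because

$$(1-\beta\alpha_k)\frac{A}{N_{\pi(k)}}\le\Big(1-\frac1{N_k}\Big)\frac{A}{N_k-1}=\frac A{N_k}.\qquad\square$$

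Introduce the normalized quantities

$$h_k=\frac{x_k-\hat x}{\|g_k\|},\qquad v_k^+=\frac{x_k^+-x_k}{\|g_k\|},\qquad\Gamma_k(v)=\frac{\nabla f(x_k+\|g_k\|v)}{\|g_k\|},$$

$$\varepsilon_k=\sup_{\|h\|\le3M}\Big\|\frac{\nabla f(\hat x+\|g_k\|h)}{\|g_k\|}-G(h)\Big\|.$$

Then $\varepsilon_k\to0$, $\Gamma_k(0)=u_k$ and $\Gamma_k(v_k)=q_ku_{k+1}$. Since $\|h_k\|\le2M$,

$$\|\Gamma_k(v)-G(h_k+v)\|\le\varepsilon_k\qquad\text{for }\|v\|\le M. \tag{15}$$

The following estimate is the reason for the function values in (7).

**Lemma 4.** *We have $\liminf u_{k+1}^\top v_k\ge-M/6$.*

*Proof.* By (7) and $q_i\le1/2$,

$$f(x_k)-f^*\le\frac M{16}\sum_{i\ge k}\|g_i\|^2\le\frac M{12}\|g_k\|^2.$$

The left side equals $\|g_k\|^2(\varphi(h_k)+o(1))$, so $|h_k|_G^2\le M/6+o(1)$. We have $v_k=q_kh_{k+1}-h_k$ and $u_{k+1}=G(h_{k+1})+o(1)$. By (13),

$$u_{k+1}^\top v_k\ge q_k|h_{k+1}|_G^2-|h_{k+1}|_G|h_k|_G-o(1)\ge-M/6-o(1).\qquad\square$$

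To measure the quality of a step, consider a Lipschitz map $b$ from the unit sphere to $\mathbb R^n$ and numbers $\delta_k\ge0$ such that, for all large $k$,

$$\|\Gamma_k(v)-G(b(u_k)+v)\|\le\delta_k\qquad\text{for }\|v\|\le M. \tag{16}$$

They will be chosen below. Put $D_k=|b(u_k)+v_k|_G$. By (14), for large $k$,

$$\sqrt\mu\,D_k\le q_k+\delta_k,\qquad q_k\le\sqrt\ell\,D_k+\delta_k. \tag{17}$$

In the rest of this section $j=\pi(k)$, and

$$p_k=v_k^+-c_k,\qquad w_k=c_k+t_kv_j=v_j-a_k(v_j+M_ku_{j+1}).$$

From (6),

$$\|p_k\|\le t_kM_k,\qquad\|v_k^+-w_k\|\le2Mt_k,\qquad\|v_k^+-v_j\|\le2M(t_k+a_k). \tag{18}$$

The next lemma shows that Step 2 improves the reused step.

**Lemma 5.** *There are $\beta,C>0$, independent of $b$ and $\{\delta_k\}$, such that for all large $k$,*

$$|b(u_k)+w_k|_G\le(1-\beta\alpha_k)D_j+C\alpha_k\delta_j+O(1/N_k).$$

*The last term may depend on the Lipschitz constant of $b$.*

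*Proof.* Put $y=b(u_j)+v_j$, $s=v_j+M_ku_{j+1}$ and $\beta=\mu M/32$. We have $\|s\|\le2M$. Lemmas 3 and 4 give $u_{j+1}^\top s\ge M/2$ for large $k$.

Suppose first that $q_j\ge8\delta_j$. By (16),

$$G(y)^\top s\ge Mq_j/2-2M\delta_j\ge Mq_j/4.$$

Also $\sqrt\mu D_j\le2q_j$ by (17). Since $G$ is $\ell$-Lipschitz and $\alpha_k\to0$,

$$|y-a_ks|_G^2\le D_j^2-\alpha_kq_j^2\Big(\frac M2-4\ell M^2\alpha_k\Big)\le D_j^2-\frac M4\alpha_kq_j^2\le(1-\beta\alpha_k)^2D_j^2.$$

Suppose next that $q_j<8\delta_j$. Then $D_j\le9\delta_j/\sqrt\mu$, and (13) gives

$$|y-a_ks|_G\le D_j+16M\sqrt\ell\,\alpha_k\delta_j\le(1-\beta\alpha_k)D_j+C\alpha_k\delta_j,$$

where $C=16M\sqrt\ell+9\beta/\sqrt\mu$.

In both cases it remains to replace $b(u_j)$ by $b(u_k)$. This costs $O(1/N_k)$, by (13) and $\|u_k-u_j\|\le2/N_k$. □

These lemmas suffice for superlinear convergence. To obtain higher orders we use (5). Put

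$$\gamma_k=\Gamma_k(v_k^+),\qquad e_k=\eta_k+\varepsilon_k+\|\gamma_k-u_k-H_kv_k^+\|.$$

**Lemma 6.** *If $\|\gamma_k\|>10e_k$, then $\gamma_k^\top p_k\le-\frac25t_kM_k\|\gamma_k\|$.*

*Proof.* Condition (5) gives $\|\gamma_k+\theta_kp_k\|\le e_k$. Hence $\theta_k\|p_k\|\ge\|\gamma_k\|-e_k>0$, and (6) yields $\|p_k\|\ge t_kM_k/2$. Therefore

$$\gamma_k^\top p_k\le(e_k-\theta_k\|p_k\|)\|p_k\|\le-(\|\gamma_k\|-2e_k)\|p_k\|\le-\tfrac25t_kM_k\|\gamma_k\|.\qquad\square$$

When $G$ is linear, write $G(h)=Hh$. The matrix $H$ is symmetric and positive semidefinite, since $G=\nabla\varphi$ and $\varphi\ge0$. By (15), condition (16) then holds for every $k$ with

$$b(u)=H^\dagger u,\qquad\delta_k=2\varepsilon_k. \tag{19}$$

We also have

$$\|\Gamma_k(v)-u_k-Hv\|\le2\varepsilon_k\qquad\text{for }\|v\|\le M. \tag{20}$$

**Lemma 7.** *Suppose that $G$ is linear, that $x_{k+1}=x_k^+$ for large $k$, that $\varepsilon_k=o(k^{-1/2})$ and that $e_k=o(t_k+a_k)$. Then $q_k\le40e_k$ for all large $k$.*

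*Proof.* We use (19). Since $j\ge N_k-2$, we have $\varepsilon_j=o(t_k)$.

Consider a large $k$ with $q_k>40e_k$. We have $w_k-v_k=t_kv_j-p_k$, and $v_k-v_j\to0$ by (18). Lemmas 4 and 6 give

$$u_{k+1}^\top(w_k-v_k)\ge t_k\Big(\frac25M-\frac16M-o(1)\Big)\ge\frac{Mt_k}5.$$

By (13), (16) and (18),

$$D_k\big(|b(u_k)+w_k|_G-D_k\big)\ge G(b(u_k)+v_k)^\top(w_k-v_k)\ge Mt_k\Big(\frac{q_k}5-4\varepsilon_k\Big)\ge\frac{Mt_kq_k}{10}.$$

Thus $D_k>0$, and $\sqrt\mu D_k\le2q_k$ by (17). Dividing by $D_k$ and applying Lemma 5, we obtain

$$D_k\le(1-\beta\alpha_k)D_j-\sqrt\mu\,Mt_k/40. \tag{21}$$

If instead $q_k\le40e_k$, then (17) gives $D_k=o(t_k+a_k)$. Since $a_k\le\sqrt\ell D_j+2\varepsilon_j$, it follows that $D_k\le\max\{D_j/2,\ o(t_k)\}$.

Put $X_k=D_k/t_k$. For large $k$ we have $t_j/t_k\le(1-1/N_k)^{-1/2}\le1+1/N_k$. In both cases, therefore,

$$X_k\le\max\{(1-\beta\alpha_k/2)X_j,\ o(1)\}.$$

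Lemma 3 gives $X_k\to0$, so $D_j=o(t_k)$. The right side of (21) is then negative for large $k$, and the first case cannot occur. □

We can now prove the main result. Since the algorithm has memory, it is stated for a run that is started, or restarted, near $x^*$.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $R$ be as in Lemma 1. Suppose that $x_0\in B(x^*,R)$ and that Algorithm 1 generates an infinite sequence.*

*(i) For any symmetric matrices $H_k$ and any tolerances $\eta_k\ge0$, we have $x_{k+1}=x_k^+$ for all large $k$. The sequence converges to some $\hat x\in\mathcal S$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}=\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=0.$$

*(ii) Suppose that $\nabla^2f$ is $\nu$-Hölder near $x^*$, where $\nu\in(0,1]$, and that*

$$\|H_k-\nabla^2f(x_k)\|+\eta_k\le\Lambda\|g_k\|^\nu$$

*for all $k$ and a fixed $\Lambda$. If $R$ is small enough, then $x_{k+1}=x_k^+$ for every $k\ge0$, and*

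$$\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^{1+\nu}).$$

*(iii) Let $H_k$ minimize (8), and let $\eta_k=O(\|g_k\|^\nu)$. Suppose that $\nabla f(\hat x+h)=Hh+O(\|h\|^{1+\nu})$ for some matrix $H$. Then there is $c>0$ such that*

$$\|x_k-\hat x\|\le\exp(-c\rho^k)$$

*for all large $k$, where $\rho>1$ solves $\rho^{n+1}=\rho^n+\nu$.*

*Proof of (i).* Fix $\delta>0$, and let $G^{-1}$ be the inverse of $G$ on $W$. By Lemma 2 and the Weierstrass theorem, there is a polynomial map $b$ with

$$\|b(u)-G^{-1}(Pu)\|\le\delta/(2\ell)\qquad\text{for }\|u\|=1.$$

By (15), $Pu_k-G(Ph_k)\to0$. Since $G^{-1}$ is uniformly continuous on bounded sets, $G^{-1}(Pu_k)-Ph_k\to0$. Using $G=G\circ P$ and (15) again, we see that (16) holds with $\delta_k=\delta$.

Put $D_k^+=|b(u_k)+v_k^+|_G$. Both $t_k$ and $1/N_k$ are $o(\alpha_k)$. Hence Lemma 5, (13) and (18) give, for large $k$,

$$D_k^+\le(1-\beta\alpha_k)D_j+(C+1)\alpha_k\delta. \tag{22}$$

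If the trial iterate is accepted, then $D_k=D_k^+$. Otherwise $q_k\le t_k$, and (17) gives $D_k\le2\delta/\sqrt\mu$ for large $k$. By Lemma 3,

$$\limsup D_k\le C'\delta,\qquad C'=\max\{(C+1)/\beta,\ 2/\sqrt\mu\}.$$

Since $j\to\infty$, (22) gives the same bound for $\limsup D_k^+$. By (14) and (16),

$$\limsup\|\gamma_k\|\le(\sqrt\ell\,C'+1)\delta.$$

The constant $C'$ does not depend on $\delta$, so $\gamma_k\to0$. Thus Step 4 eventually accepts every trial iterate, and $q_k\to0$. The remaining limit follows from (11).

*Proof of (ii).* Decrease $r$ so that $\nabla^2f$ is $\nu$-Hölder on $B(x^*,2r)$, with constant $L$. Take $R$ so small that $M_0>216\kappa$. Then $M_k=M=M_0$ for all $k$ by Lemma 1. Taylor's formula gives

$$e_k\le(2\Lambda+10L)M^2\|g_k\|^\nu. \tag{23}$$

Put $\epsilon=\min\{1/24,\ 1/(480\kappa\ell)\}$. We have $\|g_k\|\le2^{-k}\|g_0\|$ and $t_k\ge\frac12(k+1)^{-1/2}$, while $M_0^2\|g_0\|^\nu\to0$ as $x_0\to x^*$. After decreasing $R$, we therefore have $e_k\le\epsilon t_k$ for all $k$.

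Let $H=\nabla^2f(\hat x)$. Applying (10) along the eigenvectors of $H$ shows that its positive eigenvalues are at least $1/(2\kappa)$. Thus $\|H^\dagger\|\le2\kappa$.

We prove by induction that $\|\gamma_k\|\le10e_k$, which implies acceptance. Suppose that this holds before iteration $k$. If $k\ge1$, then $t_j\le2t_k$, so

$$a_k\le q_j\le20\epsilon t_k\le t_k,\qquad\|u_j+Hv_j\|\le12e_j\le t_k,$$

where the second estimate uses (20). In particular $\|Hv_j\|\le2$. Also $\|u_k-u_j\|\le4t_k$. From

$$u_k+Hc_k=(u_k-u_j)+(u_j+Hv_j)-(a_k+t_k)Hv_j-a_kMHu_{j+1}$$

we get $\|u_k+Hc_k\|\le(9+20\epsilon\ell M)t_k$. This bound also holds for $k=0$. Hence $y=H^\dagger u_k+c_k$ satisfies

$$\|Py\|=\|H^\dagger(u_k+Hc_k)\|\le(18\kappa+M/12)t_k<Mt_k/6.$$

Assume that $\|\gamma_k\|>10e_k$. By (16) and (19), $\gamma_k=H(y+p_k)+\xi$ with $\|\xi\|\le\|\gamma_k\|/5$. Since $H$ is positive semidefinite,

$$\gamma_k^\top p_k\ge-\|H(y+p_k)\|\,\|Py\|-\|\xi\|\,\|p_k\|>-\Big(\frac65\cdot\frac16+\frac15\Big)Mt_k\|\gamma_k\|.$$

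This contradicts Lemma 6 and completes the induction. The order follows from (23) and (11).

*Proof of (iii).* By (i), $v_k=v_k^+$ for large $k$. Also $\varepsilon_k=O(\|g_k\|^\nu)$. Define

$$V_k=I+\sum_{i<k}\lambda_i^{-2}v_iv_i^\top,\qquad\sigma_k(v)=(v^\top V_k^{-1}v)^{1/2}.$$

By (20), the $i$th term of the sum in $Q_k(H)$ is $O((i+1)^{-2})$. Thus $Q_k(H_k)\le Q_k(H)=O(1)$, and

$$\|(H_k-H)V_k^{1/2}\|_F^2\le2Q_k(H_k)+2Q_k(H)=O(1).$$

Together with (20), this gives

$$e_k=O(\lambda_k+\sigma_k(v_k)). \tag{24}$$

We check the last hypothesis of Lemma 7. For $i<k$ we have $\sigma_k(v_i)\le\lambda_i$, because $V_k-\lambda_i^{-2}v_iv_i^\top$ is positive semidefinite. The $\lambda_i$ decay at least geometrically and $k>j\ge N_k-2$, so $\lambda_k+\lambda_j=o(t_k)$.

The vectors $d_k=(v_k-v_j)/(t_k+a_k)$ are bounded by (18), and

$$\sigma_{k+1}(d_k)\le(\lambda_k+\lambda_j)/t_k\to0.$$

The positive definite matrices $V_k^{-1}$ are nonincreasing, so they converge. Hence $\sigma_k(d_k)\to0$ as well, and

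$$\sigma_k(v_k)\le\lambda_j+(t_k+a_k)\sigma_k(d_k)=o(t_k+a_k).$$

Lemma 7 and (24) now give a constant $C_1$ with $q_k\le C_1(\lambda_k^2+\sigma_k(v_k)^2)^{1/2}$ for all $k$.

We multiply these bounds using a determinant argument familiar from least-squares estimation [23]. The rank-one update formula gives

$$\det V_{k+1}=\prod_{i\le k}\big(1+\sigma_i(v_i)^2/\lambda_i^2\big).$$

The $\lambda_i$ eventually decrease to zero, so for large $k$ the last $n$ of $\lambda_0,\dots,\lambda_k$ are the smallest and are less than one. The Cauchy–Binet formula and Hadamard's inequality give

$$\det V_{k+1}\le(k+n+1)^nM^{2n}\prod_{i=k-n+1}^k\lambda_i^{-2}.$$

Consequently $\|g_{k+1}\|\le C_2^{\,k}\prod_{i\le k-n}\lambda_i$ for some $C_2$ and all large $k$. With $m_k=-\ln\|g_k\|$, this reads

$$m_{k+1}\ge\nu\sum_{i\le k-n}m_i-O(k\ln k).$$

By (i), $m_k/k\to\infty$, so $A_k=\sum_{i\le k}m_i-k^2$ is eventually positive. For large $k$,

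$$A_{k+1}-A_k\ge\nu A_{k-n}+\nu(k-n)^2-O(k\ln k)\ge\nu A_{k-n}.$$

By induction, $A_k\ge c'\rho^k$ for some $c'>0$ and all large $k$. Since $m_{k+1}\ge\nu A_{k-n}$, the claim follows from (11). □

## 4. EXAMPLES AND SHARPNESS

### 4.1. Failure of the uncentered method on a $C^2$ function

We show that Lipschitz continuity of the Hessian cannot simply be replaced by continuity in [6, Theorem 4]. Near a solution, that algorithm uses (2) with $\theta_k=\gamma\|g_k\|^\sigma$ for a constant $\gamma>0$. It takes $H_k=\nabla^2f(x_k)$ when this matrix is positive semidefinite.

For $a=4^{-i}$ with $i\ge i_0$, put $\epsilon=a^{\sigma/2}$ and

$$x^\pm=\begin{pmatrix}\pm a/(2\epsilon)\\ a\end{pmatrix},\qquad g^\pm=\begin{pmatrix}\pm\epsilon^{1/2}a\\ a\end{pmatrix},\qquad H^\pm=\begin{pmatrix}\epsilon^{3/2}-\theta&\pm\epsilon\\ \pm\epsilon&1\end{pmatrix},$$

where $\theta=\gamma\|g^\pm\|^\sigma=O(\epsilon^2)$. For large $i_0$, the matrices $H^\pm$ are positive definite. As $i\to\infty$, the data $g^\pm$ and $H^\pm$ differ by $o(a)$ and $o(1)$ from the gradient and Hessian of $x_2^2/2$ at $x^\pm$.

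Add to $x_2^2/2$ the quadratic polynomials that vanish at $x^\pm$ and correct these differences, each multiplied by a fixed smooth cutoff rescaled to $B(x^\pm,a/2)$. These discs are disjoint and accumulate only at the origin. On them, the added terms, their gradients and their Hessians are $o(x_2^2)$, $o(|x_2|)$ and $o(1)$, respectively.

For large $i_0$, the resulting function is $C^2$ and satisfies $f\ge x_2^2/4$ and $\|\nabla f\|\ge|x_2|/2$. Its solution set is the first axis, and Assumptions 1 and 2 hold at the origin. However,

$$(H^\pm+\theta I)(x^\mp-x^\pm)=-g^\pm.$$

The exact trial iterates therefore form cycles of length two arbitrarily close to the origin. The conclusion of [6, Theorem 4] fails for every radius, whereas Theorem 8(i) applies.

### 4.2. Necessity of condition (9)

Suppose that the second order model $\varphi$ is positive outside the origin. Then (9) says exactly that $G$ is injective. In that case Theorem 8(i) gives superlinear convergence from a ball that depends only on $r,\ell,\tau$. We show that this is impossible for every such model with a noninjective gradient. An example is any model on $\mathbb R^2$, smooth and positive outside the origin, that equals $h_1^2$ on a cone around the first axis.

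Call a deterministic method a *one-point method* if $x_{k+1}$ is determined by $x_0,\dots,x_k$ and the germs of $f$ at these points. It may therefore use all derivatives that exist there. The proof below uses a resisting oracle in the sense of [24].

**Proposition 9.** *Let $\varphi$ be positively homogeneous of degree two and positive outside the origin. Suppose that $G=\nabla\varphi$ is Lipschitz and not injective. There are $\ell,\tau>0$, depending only on $\varphi$, with the following property. For every one-point method, every $x_0$ and every $R>0$, there is a function $f$ such that:*

- *$\nabla f$ is $\ell$-Lipschitz, and $f$ has a unique minimizer $x^*$, which lies in $B(x_0,R)$;*
- *$\|x-x^*\|\le\tau\|\nabla f(x)\|$ on $\mathbb R^n$, and $\nabla f(x^*+h)=G(h)+o(\|h\|)$;*
- *the iterates neither reach $x^*$ nor converge to it Q-superlinearly.*

*Proof.* Choose $h^\pm$ with $G(h^+)=G(h^-)$ and $\|h^+-h^-\|=2$. Since $G$ vanishes only at zero, $\omega=\min\{1,\|h^+\|,\|h^-\|\}$ is positive. Let $\chi$ be a smooth function supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Put $\delta_i=2^{-i}\delta$, where $\delta>0$ is small in terms of $\varphi$. The constants in $O(\cdot)$ depend only on $\varphi$ and $\chi$.

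*Construction.* We build functions $f_i$ and points $y_i$ such that $f_i=f_i(y_i)+\varphi(\cdot-y_i)$ near $y_i$. Start with $f_0=\varphi(\cdot-y_0)$, where $0<\|y_0-x_0\|<R/2$.

Run the method on $f_i$. If it neither reaches $y_i$ nor converges to it Q-superlinearly, stop with $f=f_i$ and $x^*=y_i$. Otherwise there are arbitrarily small $r_i>0$, each with an index $k\ge1$, such that

$$\|x_m-y_i\|\ge2r_i\quad(m<k),\qquad\|x_k-y_i\|\le s_i:=\delta_ir_i.$$

Take $r_i$ so small that the above form of $f_i$ holds on $B(y_i,2r_i)$, and that $r_i\le\omega s_{i-1}/10$ if $i\ge1$. Put $y^\pm=x_k-s_ih^\pm$ and

$$\psi^\pm(x)=f_i(y_i)+\varphi(x-y^\pm)-\varphi(s_ih^\pm).$$

The two functions $\psi^\pm$ have the same affine Taylor polynomial $A$ at $x_k$. Define

$$f^\pm=f_i+\chi\Big(\frac{\cdot-y_i}{r_i}\Big)(\psi^\pm-f_i)+\chi\Big(\frac{\cdot-x_k}{\delta_is_i}\Big)(A-\psi^\pm). \tag{25}$$

Both equal $f_i$ near $x_0,\dots,x_{k-1}$ and equal $A$ near $x_k$. They therefore produce the same $x_{k+1}$. Choose the sign for which $\|x_{k+1}-y^\pm\|\ge s_i$, and set $f_{i+1}=f^\pm$ and $y_{i+1}=y^\pm$.

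We have $\|y_{i+1}-y_i\|=O(\delta_ir_i)$, and the balls $B(y_i,r_i)$ are nested. The points $x_0,\dots,x_{k+1}$ are at distance at least $\omega s_i$ from $y_{i+1}$. Later stages thus leave their germs unchanged and select larger indices.

If the construction never stops, then $y_i$ converges to some $x^*$. The changes (25) and their gradients are uniformly summable, so $f_i$ converges to a $C^1$ function $f$. Its iterates never reach $x^*$. At the index selected in stage $i$, we have $\|x_{k+1}-x^*\|\ge0.9s_i$ and $\|x_k-x^*\|=O(s_i)$. Hence they do not converge Q-superlinearly.

*Properties of $f$.* In either case $x^*\in B(x_0,R)$. Consider the region $B(y_i,r_i)\setminus B(y_{i+1},r_{i+1})$, with $r_{i+1}=0$ if the construction stops at $f_{i+1}$. There we have $f=\psi^\pm+E_1+E_2$, where

$$E_1=\Big(1-\chi\Big(\frac{\cdot-y_i}{r_i}\Big)\Big)(f_i-\psi^\pm)$$

and $E_2$ is the last term of (25).

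The gradient of $E_1$ is $O(\delta_ir_i)$ and vanishes unless $\|x-x^*\|\ge r_i/4$. The gradient of $E_2$ is $O(\delta_is_i)$ and vanishes unless $\|x-x^*\|\ge\omega s_i/2$. Both gradients have Lipschitz constants $O(1)$. Moreover, $\|y_{i+1}-x^*\|=O(\delta_i\|x-x^*\|)$ in this region. Therefore

$$\nabla f(x)=G(x-x^*)+O(\delta_i\|x-x^*\|).$$

The same estimate holds with $\delta_0$ outside $B(y_0,r_0)$. This proves the expansion at $x^*$. The Lipschitz bounds hold uniformly for all the $\nabla f_i$, and hence for $\nabla f$.

Finally, for small $\delta$ and a suitable $\tau$,

$$(x-x^*)^\top\nabla f(x)\ge2\varphi(x-x^*)-O(\delta)\|x-x^*\|^2\ge\|x-x^*\|^2/\tau.$$

This gives the error bound and shows that $x^*$ is the unique minimizer. □

## 5. CONCLUSION

With a center of regularization computed from earlier steps, the inexact regularized Newton method converges locally and Q-superlinearly under a local error bound, a locally Lipschitz gradient and the pointwise condition (9). Neither continuity of the Hessian nor accuracy of the Newton model is required. For models that are positive outside the origin, condition (9) is necessary in the sense of Proposition 9.

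The general result gives no rate beyond Q-superlinear convergence. Its proof uses compactness of the unit sphere, so with inaccurate matrices the fast phase may begin late in high dimension. The method also stores $O(nk)$ numbers at iteration $k$, and we have not tested it numerically. Whether Theorem 8(i) can be obtained with bounded memory remains a question for further study.
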